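# How Many Solutions Does Learning Tuple Probabilities Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the tuple probabilities of a probabilistic database from labeled lineage formulas amounts to solving multi-affine equations over the unit cube. Dylla and Theobald bounded the number of solutions by the product of the label sizes when there are as many labels as unknown tuples. We determine the largest possible finite number of solutions for every number $n$ of unknown tuples, every number of labels and all label sizes. The answer is an explicit product, accurate up to a factor $2^{O(n)}$ that does not depend on the number of labels. The upper bound needs no genericity assumption and also covers the connected components of infinite solution sets. The lower bound shows that the product of the label sizes is not a valid bound for degenerate real solutions. In particular, two labels can have a finite set of $n!\,2^{-O(n)}$ solutions, while no number of labels yields more than $n!\,2^{O(n)}$ isolated ones.

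## 1. Introduction

A probabilistic database (PDB) attaches a probability to each tuple, and thereby to each query answer [14]. Dylla and Theobald [6] studied how to recover missing tuple probabilities from prescribed answer probabilities. Since the labels give no reason to prefer one solution to another, the number of solutions measures how ambiguous the training data are.

**Problem Setting.** Suppose that there are $n$ unknown tuples and $m$ labels, and that the $i$-th label mentions $d_i$ unknown tuples. Theorem 1 of [6] classifies consistent instances by these numbers. For $m<n$ it asserts infinitely many solutions. For $m=n$, in the absence of "common zeros", it asserts at most $d_1\cdots d_n$ solutions. It reduces $m>n$ to the other cases. We ask for the best bound that can be given in terms of $n$ and $d_1,\dots,d_m$.

**Related Techniques.** The product $d_1\cdots d_n$ comes from Bézout's theorem, and it does bound the solutions that are isolated over $\mathbb C$. Probabilities are real, however, and a real solution can be isolated although it lies on a complex variety of large dimension.

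**Example 1.** Label $t_1\wedge\dots\wedge t_n$ with $2^{-n}$ and $t_1\vee\dots\vee t_n$ with $1-2^{-n}$. Then $\prod_j p(t_j)(1-p(t_j))=4^{-n}$, which forces $p(t_j)=1/2$ for all $j$. So two labels can determine any number of tuples, contrary to the first case of [6, Theorem 1]. ⋄

**Contributions.**

- We replace the classification by one formula that is tight up to a constant factor per tuple, for all values of the parameters (Section 4).
- We prove the upper bound for arbitrary instances, with no dependence on $m$ in the error factor (Section 5).
- We construct matching instances with finitely many solutions (Section 6).
- We evaluate the formula in several regimes and show that the product bound can fail by a factor $n^{\Omega(n)}$ (Section 7).

## 2. Related Work

**Nonsingular Solutions.** For $m=n$, the multihomogeneous Bézout theorem [10] improves $d_1\cdots d_n$ to the permanent of the label–tuple incidence matrix. McLennan [8] showed that this many nonsingular real roots can occur. These results do not cover solutions like the one in Example 1. The failure of Bézout's inequality over $\mathbb R$ is classical [7; 2, Example 1.8], but the standard examples are sums of squares, which are not multi-affine.

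**Real Solution Sets.** The method of Oleĭnik–Petrovskiĭ, Thom and Milnor (see [4, 9]) gives $2^{O(n)}d_1^{\,n}$ components, where $d_1$ is the largest size. Refinements use Newton polytopes [12], multi-degrees [5], or degree sequences together with the dimensions of intermediate varieties [2]. They concern general polynomials. Our exponent comes from a property of multi-affine ones: a variable that occurs in just one equation can be eliminated. When all sizes are equal and labels are plentiful, our upper bound reduces to the classical one.

**Multi-Affine Polynomials.** The closest work is by Basu and Perrucci [3]. They proved that one multi-affine polynomial of degree $d$ defines at most $2^{d-1}$ components in $\mathbb R^n$. They also gave three multi-affine polynomials with exactly $\binom nk$ common real zeros. We borrow their idea of using a linear equation to express squares. We are not aware of an earlier superexponential lower bound for a bounded number of multi-affine equations.

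**Borrowed Tools.** Thickening a variety and passing to a maximal set of active constraints are standard methods [4]. Counting components through a two-homogeneous Lagrange system follows [13]. We combine these with color coding [1]. The checksums in Section 6 imitate the parity blocks of disk arrays [11].

## 3. Probabilistic Databases

**Lineage and Marginals.** A tuple-independent PDB consists of a finite set $\mathcal T$ and a map $p:\mathcal T\to[0,1]$. Each tuple $t$ is present with probability $p(t)$, independently of the others. A lineage formula $\phi$ is a Boolean formula over $\mathcal T$. We write $T(\phi)$ for its set of tuples and $P(\phi)$ for the probability that it holds.

The probabilities of the tuples in a subset $\mathcal T_l$ are unknown, and we denote them by $x_1,x_2,\dots$. The other probabilities are fixed. Then $P(\phi)$ is a *multi-affine* polynomial in the unknowns of $T(\phi)\cap\mathcal T_l$, meaning that it has degree at most one in each variable. Conversely, every multi-affine equation arises in this way.

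**Proposition 1.** *Let $f$ be multi-affine in the unknowns of $S\subseteq\mathcal T_l$. After adding tuples of known probability, there are a formula $\phi$ with $T(\phi)\cap\mathcal T_l=S$ and a constant $c>0$ such that $P(\phi)=\frac12+cf$.*

*Proof.* Choose $c$ with $|cf|\le\frac12$ on $\{0,1\}^S$. For each $V\subseteq S$, add a tuple $t_V$ of probability $\frac12+cf(\mathbf 1_V)$, and put
$$\phi=\bigvee_{V\subseteq S}\Big(t_V\wedge\bigwedge_{t\in V}t\wedge\bigwedge_{t\in S\setminus V}\neg t\Big).$$
The multi-affine polynomials $P(\phi)$ and $\frac12+cf$ agree on $\{0,1\}^S$, so they are equal. ∎

**Facts on Polynomials.** Besides the theorems of Sard and Brouwer, we use three known results.

- **(F1)** A semialgebraic set has finitely many connected components. Hence each is open and closed in the set [4, Chapter 5].
- **(F2)** The critical values of a polynomial map $\mathbb R^q\to\mathbb R^k$ lie in the zero set of a nonzero polynomial [4, Chapter 5]. Here a point is critical if the differential there is not surjective.
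- **(F3)** Consider $q+k$ polynomial equations in $(x,\lambda)\in\mathbb C^q\times\mathbb C^k$, where the $r$-th has degree at most $\alpha_r$ in $x$ and at most $\beta_r$ in $\lambda$. The number of nonsingular solutions is at most the coefficient of $X^qY^k$ in $\prod_r(\alpha_rX+\beta_rY)$ [10].

## 4. Learning Problem

**Definition 1.** An *instance* [6] consists of a PDB with unknown tuples $\mathcal T_l$ and labels $\mathcal L=\langle(\phi_1,l_1),\dots,(\phi_m,l_m)\rangle$, where $l_i\in[0,1]$. With $f_i=P(\phi_i)-l_i$, its *solution set* is
$$Z=\{x\in[0,1]^{\mathcal T_l}: f_1(x)=\dots=f_m(x)=0\}.$$
Given integers $n\ge d_1\ge\dots\ge d_m\ge1$, the instance has *format* $(n;d_1,\dots,d_m)$ if $|\mathcal T_l|\le n$ and $|T(\phi_i)\cap\mathcal T_l|\le d_i$ for all $i$.

**Definition 2.** For a format, let
$$\sigma_k=d_1+\dots+d_k,\qquad \kappa_k=\min\{n,\ \lfloor\sigma_k/2\rfloor,\ \sigma_k-d_1\},\qquad \nu=\max_{1\le k\le m}(\kappa_k-k+1).$$
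Let $s_1\ge s_2\ge\cdots$ be the sequence consisting of $d_1$ copies of $d_1$, then $d_2$ copies of $d_2$, and so on, continued by ones after position $\sigma_m$. Put
$$\Phi=s_1s_2\cdots s_\nu .$$

Taking $k=1$ shows that $\nu\ge0$. To interpret $\nu$, picture $k$ labels as vertices, and tuples shared by two labels as edges. There is room for $\kappa_k$ edges, of which a spanning tree uses $k-1$. Each remaining edge contributes one factor to $\Phi$.

**Theorem 1.** *For every format $(n;d_1,\dots,d_m)$ the following hold.*

1. *The solution set of every instance of this format has at most $2^{9n}\,\Phi$ connected components. In particular, it has at most that many isolated points.*
2. *Some instance of this format has a finite solution set with at least $2^{-14n}\,\Phi$ points.*

We prove the two parts in Sections 5 and 6.

**Example 2.** A single label gives $\nu=0$ and $\Phi=1$. The format $(n;n,n)$ of Example 1 gives $\nu=n-1$ and $\Phi=n^{n-1}$. Every format satisfies $\Phi\le n^{n-1}$. Thus the second label raises the worst case from exponential to factorial, and further labels change it only by a factor $2^{O(n)}$. ⋄

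## 5. Bounding the Solutions

We will place a compact component of an auxiliary variety near each of many components of $Z$. The first lemma limits the dimension of these varieties. The next two bound how many compact components they have.

**Lemma 1.** *Let $g_1,\dots,g_k$, with $0\le k\le m$, be multi-affine polynomials in $q\le n$ variables, where $g_r$ involves at most $d_r$ variables. If their common zero set $V\subseteq\mathbb R^q$ has a compact connected component $\Gamma$, then $q-k\le\nu$.*

*Proof.* Every variable occurs in some $g_r$, since otherwise $\Gamma$ would contain a line. This settles $k=0$, and we proceed by induction on $k$.

Suppose that a variable $y$ occurs in just one polynomial $g_r=ay+b$, where $a$ and $b$ do not involve $y$. Then $a$ has no zero on $\Gamma$, since otherwise $\Gamma$ would again contain a line. Let $V'\subseteq\mathbb R^{q-1}$ be the zero set of the other polynomials. Forgetting $y$ is a homeomorphism from $V\cap\{a\ne0\}$ onto $V'\cap\{a\ne0\}$. The image of $\Gamma$ is compact, connected and, by (F1), open in $V'$. It is therefore a component of $V'$. The size conditions survive renumbering because the $d_r$ are nonincreasing. Induction gives $(q-1)-(k-1)\le\nu$.

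Otherwise, every variable occurs in at least two polynomials, and hence in one of $g_2,\dots,g_k$. Thus $2q\le\sigma_k$ and $q\le\sigma_k-d_1$. It follows that $q\le\kappa_k$ and $q-k\le\nu$. ∎

**Lemma 2.** *Let $k\le\min\{m,q\}$, and let $\rho:\mathbb R^q\to\mathbb R^k$ be a polynomial map with $\deg\rho_r\le2d_r$ and $\deg\partial_j\rho_r\le2s_j$ for all $r,j$. If $\eta$ is a regular value, then $V=\rho^{-1}(\eta)$ has at most $4^q\,d_1\cdots d_k\,s_1\cdots s_{q-k}$ compact components.*

*Proof.* By Sard's theorem, the map $V\times\mathbb R^k\to\mathbb R^q$ given by $(x,\lambda)\mapsto\sum_r\lambda_r\nabla\rho_r(x)$ has a regular value $w$. As $\eta$ and $w$ are both regular, all real solutions of
$$\rho(x)=\eta,\qquad \sum_r\lambda_r\nabla\rho_r(x)=w$$
are nonsingular. Each compact component supplies a solution, at a point where $w\cdot x$ is maximal on it.

By (F3), the number of nonsingular solutions is at most the coefficient of $X^qY^k$ in $\prod_{r\le k}(2d_rX)\prod_{j\le q}(2s_jX+Y)$. This coefficient is at most $2^q\binom qk d_1\cdots d_k\,s_1\cdots s_{q-k}$. ∎

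**Lemma 3.** *If $k\le\min\{m,q\}$, $q\le n$ and $q-k\le\nu$, then $d_1\cdots d_k\,s_1\cdots s_{q-k}\le3^n\Phi$.*

*Proof.* Every positive integer $d$ satisfies $d\le3^{d/3}$. This proves the claim when $\sigma_k\le3n$.

Otherwise, let $h\le k$ be least with $\sigma_h\ge2n$. Then $\sigma_h<3n$, so $d_1\cdots d_h\le3^n$. Also $\kappa_h=n$, so $\nu\ge q-h$. For $i>h$ and $j\le n$ we have $d_i\le d_h\le s_j$. Hence
$$d_{h+1}\cdots d_k\,s_1\cdots s_{q-k}\le s_1\cdots s_{q-h}\le\Phi.\qquad∎$$

It would be too expensive to sum over all sets of at most $n$ labels, because $m$ is unrestricted. Instead, we scale the labels so that at most $n$ of them are significant at any point, and then merge them into $2n$ classes.

*Proof of Theorem 1, part 1.* Adding unknowns that occur in no label does not change the number of components, so assume $|\mathcal T_l|=n$. Order the variables by the first label in which they occur, with unused variables last. If that label is $i$ for $x_j$, then $j\le\sigma_i$, so $d_i\le s_j$. Therefore
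$$d_i\le s_j\quad\text{whenever } x_j \text{ occurs in } f_i. \tag{1}$$
The cube has $3^n$ faces, including itself. We identify the affine hull $\operatorname{aff}Q$ of a $q$-dimensional face $Q$ with $\mathbb R^q$ through its free coordinates.

**Step 1: Scaling.** Let $Z$ have $N$ components. They are compact, so they have pairwise disjoint open neighborhoods in the cube. Choose $\delta>0$ such that $\max_i|f_i|\ge\delta$ on the rest of the cube. Put $\theta=1/(4m)$.

We claim that there are $\varepsilon_i\in(0,\delta)$ for which the polynomials $u_i=(f_i/\varepsilon_i)^2$ have the following property.

> (∗) For every face $Q$ and every $I\subseteq\{1,\dots,m\}$, the map $u_I=(u_i)_{i\in I}$ on $\operatorname{aff}Q$ has a surjective differential wherever $u_I\in[\theta,1]^I$.

By (F2), for each $Q$ and nonempty $I$ there is a nonzero polynomial $R_{Q,I}$ vanishing on the critical values of $(f_i)_{i\in I}$ on $\operatorname{aff}Q$. Set $\varepsilon_i=\tau^{\omega_i}$, where the $\omega_i>0$ are linearly independent over $\mathbb Q$.

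On the region $\sqrt\theta\,\varepsilon_i\le|c_i|\le\varepsilon_i$ $(i\in I)$, a monomial $c^\alpha$ has absolute value within constant factors of $\tau^{\langle\alpha,\omega\rangle}$. These exponents are distinct. For small $\tau>0$, one term of $R_{Q,I}$ therefore dominates the sum of the others, and $R_{Q,I}$ has no zero in the region. One $\tau$ works for all of the finitely many pairs $(Q,I)$. Since $\nabla u_i$ is a nonzero multiple of $\nabla f_i$ where $u_i\ge\theta$, this proves (∗).

The set $Z'=\{x\in[0,1]^n:u_i(x)\le1\text{ for all }i\}$ contains $Z$ and lies in the union of the chosen neighborhoods. So the components of $Z$ lie in $N$ distinct components of $Z'$.

**Step 2: Significant labels.** Let $K$ be one of these components of $Z'$. Choose $x\in K$ maximizing
$$|\{i:u_i(x)\ge\theta\}|+|\{j:x_j\in\{0,1\}\}|.$$
Let $I=\{i:u_i(x)\ge\theta\}$, and let $Q$ be the face containing $x$ in its relative interior. Write $k=|I|$ and $q=\dim Q$. By (∗), $k\le q$. Let $C$ be the component containing $x$ of
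$$\{y\in\operatorname{aff}Q: u_I(y)\in[\theta,1]^I\}.$$

If $y\in C\cap K$, maximality shows that $y$ is in the relative interior of $Q$ and that $u_i(y)<\theta$ for all $i\notin I$. Hence all points of $C$ near $y$ lie in $Z'$, and by (F1) they lie in $K$. So $C\cap K$ is open and closed in $C$. We conclude that
$$C\subseteq K,\qquad C\text{ is compact},\qquad u_i<\theta\text{ on }C\text{ for all }i\notin I. \tag{2}$$

The component through $x$ of $\{y\in\operatorname{aff}Q:f_i(y)=f_i(x)\text{ for }i\in I\}$ is a closed subset of $C$, so it is compact. Lemma 1 gives
$$q-k\le\nu. \tag{3}$$

**Step 3: A section.** There is a continuous map $\zeta:[\theta,1]^I\to C$ with $u_I(\zeta(v))=v$. This is trivial if $I=\emptyset$. Otherwise, let $D(y)$ be the Jacobian of $u_I$ on $\operatorname{aff}Q$, and solve
$$\dot y=D^{\mathsf T}(DD^{\mathsf T})^{-1}\,(v-u_I(x)),\qquad y(0)=x.$$
By (∗), the right-hand side is smooth near $C$. Along the solution, $u_I$ traverses the segment from $u_I(x)$ to $v$. So the solution stays in the compact set $C$ and exists up to time 1. The point $\zeta(v)=y(1)$ depends continuously on $v$.

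**Step 4: Merging labels.** Give each label $i\le n$ the color $i$. Give each label $i>n$ an independent uniform color from $\{n+1,\dots,2n\}$. Call $K$ *good* if the labels in its set $I$ get distinct colors. As $|I|\le n$, this has probability at least $n!/n^n\ge e^{-n}$. Fix a coloring with at least $e^{-n}N$ good components.

Let $\rho_a$ be the sum of the $u_i$ of color $a$. For every face $Q$ and set $J$ of colors, fix a regular value $\eta\in(\frac12,1)^J$ of $\rho_J=(\rho_a)_{a\in J}$ on $\operatorname{aff}Q$. Let $V_{Q,J}\subseteq\operatorname{aff}Q$ be the corresponding level set.

Let $K$ be good, let $J$ be the set of colors of $I$, and identify $J$ with $I$. By (2), every coordinate of $\rho_J-u_I$ lies in $[0,\frac14)$ on $C$. Hence
$$v\longmapsto\eta-(\rho_J-u_I)(\zeta(v))$$
maps $[\theta,1]^I$ continuously into itself. By Brouwer's theorem it has a fixed point $v$, and then $\rho_J(\zeta(v))=\eta$. So the compact set $C\cap V_{Q,J}$ is nonempty.

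At each point of this set we have $\theta\le\frac14<u_i<1$ for $i\in I$, so the point is interior to $C$ in $\operatorname{aff}Q$. Thus $C\cap V_{Q,J}$ is also open in $V_{Q,J}$. Consequently, $K$ contains a compact component of $V_{Q,J}$.

**Step 5: Counting.** There are at most $3^n4^n$ pairs $(Q,J)$. Consider one that arises from a good component. The $r$-th smallest color in $J$ is given only to labels $i\ge r$, so its polynomial has degree at most $2d_r$. By (1), the derivatives with respect to the $j$-th free variable have degree at most $2s_j$.

By (3) and Lemmas 2 and 3, $V_{Q,J}$ has at most $4^n3^n\Phi$ compact components. The sets $K$ are disjoint, so $e^{-n}N\le144^n\Phi$. Finally, $144e<2^9$. ∎

## 6. Constructing Many Solutions

Call a polynomial *almost multi-affine* if it is the sum of a multi-affine polynomial and a form $\sum_j\alpha_jx_j^2$. We first build a nonnegative polynomial of this kind with factorially many zeros. We then cancel its squares by means of a flow between the labels.

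**Checksums.** Prescribing the elementary symmetric polynomials of $w$ variables can give $w!$ solutions. Squaring these equations destroys multi-affinity. We therefore multiply each equation by a copy of itself written in other variables. The copies are provided by checksum equations, which themselves prescribe elementary symmetric polynomials of smaller blocks and so contribute solutions too.

**Lemma 4.** *For every $r\ge0$ there is an almost multi-affine polynomial $G$ in $r$ variables that is nonnegative on $[0,1]^r$ and whose zero set there is finite, with at least $r!/2^{10r}$ points.*

*Proof.* Define $a_0=b_0=1$, $a_{\ell+1}=2b_\ell$ and $b_{\ell+1}=a_\ell+1$. We first treat $r=a_Lb_L$ for some $L\ge0$.

**Step 1: Blocks.** For $\ell=L,\dots,0$ we define an array $\mathcal A_\ell$ with $a_\ell$ rows and $b_\ell$ columns. Its entries are disjoint blocks of $w_\ell=2^{L-\ell}$ variables. The array $\mathcal A_L$ holds all variables as singletons.

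To obtain $\mathcal A_\ell$ from $\mathcal A_{\ell+1}$, delete the last column. This leaves $a_\ell$ columns of $2b_\ell$ blocks each. Unite the blocks of column $c$ in pairs, and let the resulting $b_\ell$ blocks form row $c$ of $\mathcal A_\ell$.

The blocks in the last columns of $\mathcal A_0,\dots,\mathcal A_L$ partition the variables. In particular, $r=\sum_{\ell\le L}a_\ell w_\ell$.

**Step 2: Equations.** For a block $B$ of $w$ variables, let $E(B)=(e_1(B),\dots,e_w(B))$ be its elementary symmetric polynomials. Let $\gamma_\ell$ be the value of $E$ at some $w_\ell$ distinct numbers in $(0,1)$. To a row $B_1,\dots,B_b$ of $\mathcal A_\ell$ we attach the vector of polynomials
$$h=E(B_b)-\gamma_\ell-\varepsilon\sum_{c<b}E(B_c). \tag{4}$$

Simple real roots of a monic polynomial remain simple and real under small real changes of its coefficients. We can therefore fix $\varepsilon>0$ so small that, for every row and all values in $[0,1]$ of the variables in $B_1,\dots,B_{b-1}$, the equation $h=0$ has exactly $w_\ell!$ solutions for $B_b$, all in $(0,1)^{w_\ell}$.

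Let $H_\ell$ be the concatenation of the vectors (4) over the rows of $\mathcal A_\ell$. For $\ell\ge1$, the variables of $\mathcal A_\ell$ outside its last column are exactly those of $\mathcal A_{\ell-1}$. So we can solve $H_0=0,\dots,H_L=0$ in this order. The number of common zeros in the cube is exactly
$$M=\prod_{\ell=0}^L(w_\ell!)^{a_\ell}.$$

**Step 3: One polynomial.** The entries of $H_L$ have degree one, so $G_L=\|H_L\|^2$ is almost multi-affine.

Now let $\ell<L$, and let $g$ be an entry of $H_\ell$ belonging to row $c$. Let $B_{1c},\dots,B_{ac}$, with $a=a_{\ell+1}$, be the blocks in column $c$ of $\mathcal A_{\ell+1}$. For disjoint blocks we have $e_t(B\cup B')=\sum_je_j(B)e_{t-j}(B')$, with $e_0=1$. Hence
$$g=\Psi\big(E(B_{1c}),\dots,E(B_{ac})\big),$$
where the polynomial $\Psi$ is affine in each of its $a$ vector arguments separately. Let $h_i$ be the vector (4) of row $i$ of $\mathcal A_{\ell+1}$, and set
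$$\tilde g=\Psi\big(E(B_{1c})+h_1/\varepsilon,\ \dots,\ E(B_{ac})+h_a/\varepsilon\big).$$

Since $c$ is not the last column, $E(B_{ic})$ cancels in the $i$-th argument. The entries of that argument are thus multi-affine in the variables of row $i$ outside column $c$. Different rows are disjoint, so $\tilde g$ is multi-affine and involves no variable of column $c$. The polynomial $g$ is multi-affine and involves only variables of column $c$. Therefore $g\tilde g$ is multi-affine.

As $\Psi$ is Lipschitz on bounded sets, there is a constant $\lambda$ with $|\tilde g-g|\le\lambda\|H_{\ell+1}\|$ on the cube. It follows that
$$g\tilde g\ \ge\ \tfrac12g^2-\tfrac12\lambda^2\|H_{\ell+1}\|^2.$$
Let $G_\ell$ be the sum of $g\tilde g$ over all entries $g$ of $H_\ell$. For a suitable $\Lambda>0$ and all $\ell<L$, we get $G_\ell\ge\frac12\|H_\ell\|^2-\Lambda\|H_{\ell+1}\|^2$. Hence, on the cube,
$$G:=\sum_{\ell=0}^L(4\Lambda)^\ell G_\ell\ \ge\ \frac14\sum_{\ell=0}^L(4\Lambda)^\ell\|H_\ell\|^2 .$$
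Moreover, $G_\ell$ vanishes wherever $H_\ell$ does. So $G$ is almost multi-affine, is nonnegative on the cube, and has exactly $M$ zeros there.

**Step 4: Counting.** From $a_{\ell+2}=2a_\ell+2$ we get $a_{2t}=3\cdot2^t-2$ and $a_{2t+1}=4\cdot2^t-2$. Summing gives
$$\sum_{\ell\ge0}a_\ell2^{-\ell}=6,\qquad\sum_{\ell\ge0}\ell\,a_\ell2^{-\ell}=20.$$
Thus $r/w_\ell\le6\cdot2^\ell$. The mean of $\ell\in\{0,\dots,L\}$ under the weights $a_\ell w_\ell/r$ is at most $20/6$, since removing an upper tail cannot increase a mean.

The multinomial theorem gives $(r!/M)\prod_\ell(w_\ell/r)^{a_\ell w_\ell}\le1$. Therefore
$$\log_2\frac{r!}{M}\le\sum_{\ell\le L}a_\ell w_\ell\log_2\frac r{w_\ell}\le r\Big(\log_26+\frac{10}3\Big)\le6r.$$

**Step 5: Arbitrary $r$.** We use induction, starting with $G=0$ for $r=0$. The numbers $a_Lb_L$ start at 1, increase strictly, and grow by a factor of at most 4 at each step. So for $r\ge1$ one of them, say $r'$, satisfies $r/4\le r'\le r$.

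Add the polynomial just built on $r'$ variables to the one given by induction on the other $r-r'$ variables. The zero set of the sum is the product of the two zero sets. As $\binom r{r'}\le2^r\le2^{4r'}$, its size is at least
$$r'!\,(r-r')!\;2^{-6r'-10(r-r')}\ \ge\ r!\,2^{-10r}.\qquad∎$$

**Flows.** The next lemma turns these polynomials into labels. Its only cost is one tuple for each edge of a spanning tree.

**Lemma 5.** *Let a loopless multigraph on $\{1,\dots,k\}$ consist of a spanning tree and $\nu\ge1$ further directed edges, of which $n_i$ leave vertex $i$. Assign a variable $x_e$ to every edge. There are multi-affine polynomials $f_1,\dots,f_k$, with $f_i$ involving only edges at $i$, whose common zero set in the unit cube is finite and has at least $2^{-10\nu}\prod_in_i!$ points.*

*Proof.* Orient the tree arbitrarily. Let a tree edge carry the flow $\nu(2x_e-1)$, and let every further edge carry the flow $x_e$. Let $F_i$ be the outflow minus the inflow at $i$. Then $\sum_iF_i=0$ identically.

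Let $X_i$ be the set of further edges leaving $i$. Let $G_i$ be the polynomial of Lemma 4 in the variables of $X_i$, with square terms $\sum_{e\in X_i}\alpha_ex_e^2$. Put $A_i=\sum_{e\in X_i}\alpha_ex_e$, choose a constant $\mu$ exceeding every $A_i$ on the cube, and define
$$f_i=G_i+(\mu-A_i)F_i .$$
There are no loops, so each $x_e$ with $e\in X_i$ has coefficient 1 in $F_i$. Hence the squares cancel, and $f_i$ is multi-affine.

At a common zero in the cube, $F_i=-G_i/(\mu-A_i)\le0$ for all $i$. Since the $F_i$ sum to zero, all $F_i$ and all $G_i$ vanish. Conversely, these conditions imply $f_i=0$ for all $i$.

The sets $X_i$ partition the further edges, so zeros of the $G_i$ can be chosen independently. For each choice, the equations $F_i=0$ have exactly one solution on the tree: each tree edge balances the net flow of the further edges across the cut that it defines. This net flow lies in $[-\nu,\nu]$, so the variable of the tree edge lies in $[0,1]$. The count now follows from Lemma 4. ∎

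*Proof of Theorem 1, part 2.* Labels that we do not need are filled with $(t\vee\neg t,1)$ for a known tuple $t$. If $\nu=0$, then $\Phi=1$, and one unknown tuple $t_1$ with the label $(t_1,\frac12)$ suffices.

Let $\nu\ge1$, and choose $k$ with $\kappa_k=\nu+k-1$. Then $k\ge2$. With $c_i=d_i-1$, Definition 2 gives
$$\nu+k-1\le n,\qquad\sum_{i=1}^kc_i\ge2\nu+k-2,\qquad\sum_{i=2}^kc_i\ge\nu. \tag{5}$$
It follows that $\sum_{i\le k}\min\{c_i,\nu\}\ge2\nu$. Indeed, use the second inequality if $c_1\le\nu$, and the third otherwise.

List the vertices $1,\dots,k$ in order, repeating $i$ exactly $\min\{c_i,\nu\}$ times, and keep the first $2\nu$ entries. For $j=1,\dots,\nu$, draw an edge from the $j$-th entry to the $(j+\nu)$-th. No vertex fills more than $\nu$ consecutive positions, so there are no loops.

Let $r_i\le c_i$ be the resulting degree of $i$. By (5), $\sum_{i\le k}(d_i-r_i)\ge2k-2$. So there are integers $1\le\tau_i\le d_i-r_i$ with sum $2k-2$. Any $k$ positive integers with this sum are the degrees of a tree, and we add such a tree.

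The graph now has $\nu+k-1\le n$ edges, and vertex $i$ has degree at most $d_i$. Lemma 5 and Proposition 1 yield an instance of the required format with a finite solution set of size at least $2^{-10n}\prod_in_i!$.

It remains to compare this with $\Phi$. Let $z$ be the $\nu$-th entry of the list. Then $n_i=d_i-1$ for $i<z$, and $n_1+\dots+n_z=\nu$. This gives
$$\Phi\le\prod_{i\le z}d_i^{\,n_i+1},\qquad \sigma_z\le(\nu+z-1)+d_z\le2n.$$
Using $d^a\le a!\,e^d$ and $d\le3^{d/3}$, we obtain
$$\Phi\le\big(e\cdot3^{1/3}\big)^{2n}\prod_in_i!\le16^n\prod_in_i!.$$
So the instance has at least $2^{-14n}\Phi$ solutions. ∎

## 7. Applications

Throughout this section, the *worst case* of a format is the largest finite number of solutions among its instances. By Theorem 1, the same estimates hold for the largest number of components. All implied constants are absolute.

### 7.1 Labels of Equal Size

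**Corollary 1.** *For $m\ge2$ labels of size at most $d\le n$, the worst case is $2^{\pm O(n)}\,d^{\min\{n,\,md/2\}}$.*

*Proof.* Put $\mu=\min\{n,md/2\}$. We have $\Phi=d^\nu$ and $\nu\le\mu$. For $k=\min\{m,\lceil2n/d\rceil\}$ we have $\kappa_k=\lfloor\mu\rfloor$, so $\nu\ge\mu-k$. Finally, $d^k\le3^{kd/3}\le3^n$. ∎

The worst case thus levels off at about $2n/d$ labels. At this precision, nothing changes at $m=n$.

### 7.2 One Large Label and Many Small Ones

**Corollary 2.** *Let $s$ divide $n$. For one label of size at most $n$ and at least $n/s$ further labels of size at most $s$, the worst case is $2^{\pm O(n)}\,n^{\,n(1-1/s)}$.*

*Proof.* Here $\kappa_k=\min\{n,(k-1)s\}$. So $\kappa_k-k+1$ attains its maximum at $k-1=n/s$, and $\nu=n-n/s$. ∎

For fixed $s$, this is smaller than the classical bound $2^{O(n)}n^n$ by a factor $n^{\Omega(n)}$, however many small labels there are.

### 7.3 The Product Bound

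In the proof of [6, Theorem 1], a "common zero" is an assignment to one tuple that by itself satisfies two labels. Excluding such assignments does not rescue the product bound.

**Corollary 3.** *For every $r\ge4$ there is an instance with $|\mathcal L|=|\mathcal T_l|=2r$ and no common zero in this sense, whose label sizes have product at most $r^24^{r-1}$, and whose solution set is finite with at least $(r-1)!/2^{10(r-1)}$ points.*

*Proof.* Apply Lemma 5 to two vertices joined by $r$ edges, with all $r-1$ non-tree edges leaving the first vertex. This gives two labels on $r$ tuples with the stated number of solutions.

Take $r$ new tuples as the vertices of a connected simple graph that has $2r-2$ edges and contains a triangle. For each edge $\{t,t'\}$, add the label $(t\wedge t',\frac14)$. These labels force all new probabilities to equal $\frac12$.

No assignment to one tuple satisfies a new label. None satisfies both of the first two labels, since their solution set in $[0,1]^r$ is finite. ∎

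## 8. Conclusions

We determined, up to a constant factor per tuple, how many solutions the learning problem can have for any number of labels of any sizes. The answer depends on how many tuples can be shared between labels once a spanning tree has been set aside.

Our constants are large and not optimized, so the theorem identifies the superexponential growth and is not a numerical estimate for small instances. The exact exponential factor remains open. So do the corresponding questions for a prescribed label–tuple incidence matrix and for the lineage of a fixed query, since Proposition 1 uses auxiliary known tuples and may produce long formulas.
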